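\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tJ}{\tilde J}
\newcommand{\hJ}{\hat J}

\title{\LARGE\bf A Short Proof of the Error Bounds for a Dynamic
Programming Approximation of Gaussian Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Jones--Peet error bound for
finite approximations of Markov decision processes with a non-compact state
space and a discontinuous terminal cost. Lipschitz continuity, the smoothing
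error and the discretization error all follow from one elementary inequality,
and tails need to be controlled at only finitely many state-control pairs.
For Gaussian probabilities of polytopes, a coupling replaces the general
theory and improves the guaranteed error from order $\sqrt\beta$ to order
$\beta$ in the mesh size $\beta$.
\end{abstract}

\section{Introduction}

The probability that a Gaussian vector lies in a polytope is needed in
statistics and in chance constrained control. It can be estimated by
transformation and quadrature \cite{Genz}, by expectation propagation
\cite{CHL}, or by random walks \cite{CV}. Jones and Peet \cite{JP} write it
as the value of a Markov decision process (MDP) whose terminal cost is an
indicator. They smooth this cost, truncate the state space and pass to a
grid. Their main result \cite[Thm.~2]{JP} bounds the error of this scheme for
a general class of controlled MDPs, and \cite[Cor.~4]{JP} specializes the
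bound to Gaussian integrals.

Their proof has four components. The smoothing error is estimated by an
induction over pairs of different controls \cite[Prop.~4]{JP}. The other
three are imported from Dufour and Prieto-Rumeau \cite{DPR}: Lipschitz
continuity of the value functions (Lemma~2.5), existence of compact sets with
uniformly small tails (Lemma~2.9), and a discretization theorem
(Theorem~3.4). We quote these results as they are reported in \cite{JP}.

The proof below uses no result of either paper. It makes three
simplifications.
\begin{itemize}
\item Once the discrete value function is extended by zero, the original,
smoothed and finite recursions share one kernel. Three of the four components
then become substitutions into a single inequality, Lemma~\ref{lem:key}. The
smoothing estimate compares each control only with itself, so all Lipschitz
and Hausdorff terms drop out of it.
\item The tail condition is used only at grid points and grid controls. A
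finite model obeying the bound can therefore be built with no semicontinuity
or uniform tightness argument. The statement in \cite{JP} also asserts that
the tails can be made uniformly small, so we prove that too, in
Lemma~\ref{lem:H}.
\item The Gaussian bound needs none of the general theory. Driving the exact
and the rounded chain with the same noise proves a stronger inequality
directly.
\end{itemize}

The tools are classical. Comparing Bellman recursions through their one-step
errors goes back at least to \cite{Bertsekas,Whitt}; see \cite{SSSM,BMNO} for
recent forms. The Lipschitz recursion is of the kind found in
\cite{Hinderer,DPR}, and \eqref{eq:step} below is a grid-point version of the
recursion of \cite{DPR}. Lemma~\ref{lem:H} is their compactness result,
proved here by the usual Dini argument. Rounding followed by dynamic
programming was used for Gaussian threshold probabilities in
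\cite[Sec.~2.4]{DDS}. We claim no novelty for these tools individually.

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:gauss} and
\ref{sec:mdp} describe the Gaussian problem and the class of MDPs, and
Section~\ref{sec:approx} contains the proofs. Section~\ref{sec:num} evaluates
the bounds on an example and Section~\ref{sec:con} concludes. The Appendix
deals with a misplaced parenthesis and two conventions in the printed
statement.

\section{Notation}\label{sec:not}

We write $[T]=\{0,\dots,T\}$, $\norm{\cdot}$ for the Euclidean norm, $d_H$
for the Hausdorff distance and $\one_E$ for the indicator of $E$.

For a real function $v$ and a weight $w>0$, $L_v$ is the least Lipschitz
constant of $v$ and $\norm{v}_w=\sup|v|/w$. Both are taken over the domain of
$v$.

We use two standard facts about the $j$-Lipschitz function
$y\mapsto\inf_z\{v(z)+j\norm{y-z}\}$. If $v$ is Lipschitz on a subset of
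$\R^m$ and $j=L_v$, it extends $v$ to $\R^m$ (McShane). If $v\ge0$ is lower
semicontinuous on $\R^m$, it increases pointwise to $v$ as $j\to\infty$
(Baire).

For $b\in\R^m$ let $O$ be either of the orthants $\{x<b\}$ and $\{x\le b\}$.
For $\lambda>0$ put
\begin{align*}
g_\lambda(x)&=\prod_{i=1}^m\min\{1,\max\{0,\lambda(b_i-x_i)\}\},\\
\mathcal R_\lambda&=\{x: g_\lambda(x)\ne\one_O(x)\}.
\end{align*}
Thus $0\le g_\lambda\le1$ and $L_{g_\lambda}\le m\lambda$.

A $\beta$-partition of a compact metric space is a finite subset $\Gamma$
together with a Borel map $p$ of the space onto $\Gamma$ that fixes $\Gamma$
pointwise and moves no point by more than $\beta$. One exists for each
$\beta>0$.

\section{Gaussian Integration over Polytopes as a Dynamic Programming
Problem}\label{sec:gauss}

After an affine change of variables, the quantity to be computed is
$\mathbb P(A\xi\le b)$, where $\xi\sim\mathcal N(0,I_T)$ and
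$A=(a_{i,t})\in\R^{m\times T}$ has no zero row. Let $A_{\cdot,t}$ be the
$t$-th column of $A$. The Markov chain
\begin{equation}\label{eq:chain}
x_0=0,\qquad x_t=x_{t-1}+A_{\cdot,t}\,\xi_t
\end{equation}
ends at $x_T=A\xi$, which lies on the boundary of $O$ with probability zero.
Hence $\mathbb P(A\xi\le b)$ is the expected cost of \eqref{eq:chain} with no
running cost and terminal cost $\one_O$.

\section{Markov Decision Processes}\label{sec:mdp}

\subsection{The Model}

\begin{defn}
An MDP with horizon $T$ consists of a state space $X$ with locally compact
Borel subsets $X_t$, a locally compact Borel control space
$(\mathcal A,d_A)$, non-empty feasible sets $\psi(x)\subset\mathcal A$,
measurable running and terminal costs $c$ and $h$, and stochastic kernels
$Q_t$ from $\K_t$ to $X_{t+1}$. Here $\K=\{(x,a):x\in X,\ a\in\psi(x)\}$, and
$\K_t$ is the part of $\K$ with $x\in X_t$.
\end{defn}

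An uncontrolled process such as \eqref{eq:chain} is given one dummy control.
For $\emptyset\ne S\subset\psi(x)$ write
\begin{align*}
Q_tv(x,a)&=\int_{X_{t+1}}v(y)\,Q_t(dy|x,a),\\
B_t^Sv(x)&=\inf_{a\in S}\{c(x,a)+Q_tv(x,a)\},
\end{align*}
and omit $S$ when $S=\psi(x)$.

\begin{defn}
The optimal cost to go functions $J_t:X_t\to\R$ are given by $J_T=h$ and
$J_t=B_tJ_{t+1}$.
\end{defn}

\subsection{Approximable MDPs}

An MDP is \emph{approximable} if it has the following properties, numbered as
in \cite{JP}. The metric on $\K$ is $\norm{x-x'}+d_A(a,a')$.

\begin{property}
The state space $X$ is $\R^m$.
\end{property}

\begin{property}\label{p:compact}
Every set $\psi(x)$ is compact.
\end{property}

\begin{property}\label{p:psi}
$d_H(\psi(x),\psi(z))\le L_\psi\norm{x-z}$ for all $x,z$.
\end{property}

\begin{property}\label{p:cost}
The cost $c$ is Lipschitz, and $h=h_1+h_2$ with
$h_2=f_1\one_O+f_2(1-\one_O)$, where $h_1,f_1,f_2$ are Lipschitz and
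$f_1,f_2$ are bounded. For a lower semicontinuous $w:X\to(0,\infty)$ and a
constant $\bar c$,
\[
|h_1(x)|+\norm{h_2}_\infty+\sup_{a\in\psi(x)}|c(x,a)|\le\bar c\,w(x).
\]
\end{property}

\begin{property}\label{p:w}
On $\K_t$, the function $Q_tw$ is upper semicontinuous and
$Q_tw(x,a)\le\bar d\,w(x)$ for a constant $\bar d$.
\end{property}

\begin{property}\label{p:feller}
$Q_tv$ is continuous whenever $v$ is bounded and continuous.
\end{property}

\begin{property}\label{p:Q}
There is $L_q>0$ such that $Q_tv$ is $L_qL_v$-Lipschitz on $\K_t$ for every
$t$ and every Lipschitz $v:X\to\R$.
\end{property}

\begin{property}\label{p:band}
For each $\theta>0$ there is $\Lambda(\theta)>0$ such that
$Q_{T-1}(w\one_{\mathcal R_\lambda})\le\theta$ on $\K_{T-1}$ whenever
$\lambda>\Lambda(\theta)$.
\end{property}

Property~\ref{p:feller} will not be needed. By McShane's extension,
Property~\ref{p:Q} also applies to functions given only on $X_{t+1}$. If
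$h_2\equiv0$ there is nothing to smooth, and we take $f_1=f_2=0$. Otherwise
Property~\ref{p:cost} gives $\inf w>0$. In both cases $\norm{f_1}_w$ and
$\norm{f_2}_w$ are finite.

\section{Approximating MDPs}\label{sec:approx}

Fix an approximable MDP. We apply the following inequality three times.

\begin{lem}\label{lem:key}
Let $x,z\in X_t$ and $\emptyset\ne S\subset\psi(z)$. Let
$u,v:X_{t+1}\to\R$ be $Q_t$-integrable, with $v$ Lipschitz. Then
\begin{multline*}
|B_tv(x)-B_t^Su(z)|\le\sup_{a\in S}Q_t|v-u|(z,a)\\
+(L_c+L_qL_v)\bigl(\norm{x-z}+d_H(\psi(x),S)\bigr).
\end{multline*}
\end{lem}

\begin{proof}
For $a'\in\psi(x)$ and $a\in S$, the numbers $(c+Q_tv)(x,a')$ and
$(c+Q_tu)(z,a)$ differ by at most
\[
Q_t|v-u|(z,a)+(L_c+L_qL_v)\bigl(\norm{x-z}+d_A(a',a)\bigr).
\]
Given $\varepsilon>0$ and either control, the other can be chosen with
$d_A(a',a)\le d_H(\psi(x),S)+\varepsilon$. Take infima and let
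$\varepsilon\to0$.
\end{proof}

\subsection{Smoothing}

\begin{defn}
Let $\tilde h_\lambda=f_1g_\lambda+f_2(1-g_\lambda)$. The smoothed cost to go
functions $\tJ_t:X_t\to\R$ are $\tJ_T=h_1+\tilde h_\lambda$ and
$\tJ_t=B_t\tJ_{t+1}$. We abbreviate
\[
L_t=L_{\tJ_t},\qquad N_\lambda=\norm{J_T}_w+\norm{\tJ_T}_w.
\]
\end{defn}

Since $|\tilde h_\lambda|\le|f_1|+|f_2|$, the numbers $N_\lambda$ are bounded
in $\lambda$. Also $L_T\le L_{h_1}+L_{\tilde h_\lambda}$, where
\[
L_{\tilde h_\lambda}\le L_{f_1}+L_{f_2}
+m\lambda(\norm{f_1}_\infty+\norm{f_2}_\infty).
\]

\begin{prop}\label{prop:smooth}
For $t\in[T-1]$,
\begin{equation}\label{eq:reg}
\begin{aligned}
\norm{\tJ_t}_w&\le\bar c+\bar d\,\norm{\tJ_{t+1}}_w,\\
L_t&\le(1+L_\psi)(L_c+L_qL_{t+1}).
\end{aligned}
\end{equation}
Moreover $J_t$ is continuous, and for $\lambda>\Lambda(\theta)$,
\begin{equation}\label{eq:smooth}
|J_t-\tJ_t|\le\theta N_\lambda\quad\text{on }X_t.
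\end{equation}
\end{prop}

\begin{proof}
We work backwards in $t$. The first line of \eqref{eq:reg} follows from
$|c|\le\bar cw$ and $Q_tw\le\bar dw$. The second is Lemma~\ref{lem:key} with
$u=v=\tJ_{t+1}$ and $S=\psi(z)$.

With $z=x$ and $S=\psi(x)$, the lemma gives
\[
|\tJ_t-J_t|\le\sup_{\K_t}Q_t|\tJ_{t+1}-J_{t+1}|.
\]
For $t=T-1$ the integrand is at most $N_\lambda w\one_{\mathcal R_\lambda}$,
so Property~\ref{p:band} gives \eqref{eq:smooth}. For smaller $t$ the
integrand is at most the constant $\theta N_\lambda$, which gives
\eqref{eq:smooth} again. At each step, letting $\theta\to0$ shows that $J_t$
is a uniform limit of Lipschitz functions of finite $w$-norm. It is therefore
continuous, and integrable at the next step.
\end{proof}

\subsection{Discretization}

\begin{defn}
An $(\alpha,\beta,\eta)$-\emph{grid} consists of compact sets
$H_t\subset X_t$ with $\beta$-partitions $(\Gamma_t,p_t)$ for $t\in[T]$, and
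$\eta$-partitions $\Theta_t(z)$ of $\psi(z)$ for $z\in\Gamma_t$ and
$t\in[T-1]$, such that
\begin{equation}\label{eq:tail}
Q_t(w\one_{X\setminus H_{t+1}})(z,a)\le\alpha
\end{equation}
for all $t\in[T-1]$, $z\in\Gamma_t$ and $a\in\Theta_t(z)$. In the
uncontrolled case we take $\eta=0$.
\end{defn}

The scheme of \cite{JP} sets $\hJ_T=\tJ_T$ on $\Gamma_T$ and, for
$z\in\Gamma_t$,
\begin{multline}\label{eq:finite}
\hJ_t(z)=\min_{a\in\Theta_t(z)}\Bigl\{c(z,a)\\
+\sum_{y\in\Gamma_{t+1}}\hJ_{t+1}(y)\,
Q_t\bigl(p_{t+1}^{-1}(y)\,|\,z,a\bigr)\Bigr\}.
\end{multline}
It extends $\hJ_t$ to $H_t$ as $\hJ_t\circ p_t$. We also put $\hJ_t=0$
outside $H_t$. Then \eqref{eq:finite} reads
\[
\hJ_t(z)=B_t^{\Theta_t(z)}\hJ_{t+1}(z),\qquad z\in\Gamma_t.
\]

\begin{rem}\label{rem:grid}
Grids can be built forwards from any compact $H_0\subset X_0$. Given $H_t$,
choose $\Gamma_t$ and the sets $\Theta_t(z)$ first. Condition \eqref{eq:tail}
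then concerns finitely many finite measures $w(y)Q_t(dy|z,a)$ on the
$\sigma$-compact space $X_{t+1}$, so it holds for a large enough compact set
$H_{t+1}$.
\end{rem}

The statement in \cite{JP} takes $\{H_t\}$ from the class $\mathbb H_\alpha$
of families of compact sets $H_t\subset X_t$ that satisfy \eqref{eq:tail} for
\emph{all} $z\in H_t$ and $a\in\psi(z)$. Any $\beta$- and $\eta$-partitions
turn such a family into a grid. The next lemma serves only to recover this
form of the statement.

\begin{lem}\label{lem:H}
For $\alpha>0$, every compact $H_0\subset X_0$ is the first member of a
family in $\mathbb H_\alpha$.
\end{lem}

\begin{proof}
Suppose $H_t$ is chosen. The set $K=\{(x,a)\in\K_t:x\in H_t\}$ is compact.
Indeed, if $(x_n,a_n)\in K$ and $x_n\to x$, then $a_n$ is within
$L_\psi\norm{x_n-x}$ of the compact set $\psi(x)$, so a subsequence converges
to a point of $\psi(x)$.

By local compactness, $X_{t+1}$ is covered by a sequence of open balls whose
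closures meet it in compact sets. Let $U_n$ be the union of the first $n$.
The function $w\one_{U_n}$ is lower semicontinuous. So is
$Q_t(w\one_{U_n})$, by Baire's approximation, Property~\ref{p:Q} and monotone
convergence. By Property~\ref{p:w}, the sets
$\{Q_tw-Q_t(w\one_{U_n})<\alpha\}$ form an increasing open cover of $\K_t$.
One of them contains $K$. For that $n$, take
$H_{t+1}=\overline{U_n}\cap X_{t+1}$.
\end{proof}

\subsection{Error Bounds}

\begin{thm}\label{thm:main}
Consider an approximable MDP, $\theta>0$ and $\lambda>\Lambda(\theta)$. For
every $(\alpha,\beta,\eta)$-grid and every $t\in[T-1]$,
\begin{multline}\label{eq:main}
\sup_{H_t}|J_t-\hJ_t|\le\theta\bigl(\norm{J_T}_w+\norm{\tJ_T}_w\bigr)
+\alpha\sum_{s=t+1}^T\norm{\tJ_s}_w\\
+\eta\sum_{s=t+1}^T(L_c+L_qL_s)+\beta\sum_{s=t}^TL_s.
\end{multline}
In particular, for each $\alpha>0$ and each compact $H_0\subset X_0$ there is
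a family $\{H_t\}\in\mathbb H_\alpha$, independent of
$\beta,\eta,\theta,\lambda$, on which \eqref{eq:main} holds for all $\beta$-
and $\eta$-partitions.
\end{thm}

\begin{proof}
Let $e_s=\max_{\Gamma_s}|\tJ_s-\hJ_s|$, with an empty maximum equal to $0$.
Then $e_T=0$. On $H_s$ we have $\hJ_s=\hJ_s\circ p_s$, and elsewhere
$\hJ_s=0$. Hence, on all of $X_s$,
\begin{equation}\label{eq:point}
|\tJ_s-\hJ_s|\le e_s+\beta L_s+\norm{\tJ_s}_w\,w\one_{X\setminus H_s}.
\end{equation}
Apply Lemma~\ref{lem:key} with $x=z\in\Gamma_{s-1}$, $S=\Theta_{s-1}(z)$,
$v=\tJ_s$ and $u=\hJ_s$. By \eqref{eq:point} and \eqref{eq:tail},
\begin{equation}\label{eq:step}
e_{s-1}\le e_s+\beta L_s+\alpha\norm{\tJ_s}_w+\eta(L_c+L_qL_s).
\end{equation}
Summing over $s=t+1,\dots,T$ bounds $e_t$. On $H_t$, \eqref{eq:smooth} and
\eqref{eq:point} give $|J_t-\hJ_t|\le\theta N_\lambda+e_t+\beta L_t$, and
\eqref{eq:main} follows. Lemma~\ref{lem:H} gives the last assertion.
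\end{proof}

Since $L_T\le L_{h_1}+L_{\tilde h_\lambda}$, this proves \cite[Thm.~2]{JP},
where $L_{h_1}$ is written $L_h$. One parenthesis in the printed coefficient
of $\eta$ has been corrected. The printed form follows when $L_q\ge1$ and can
fail otherwise (see the Appendix). By \eqref{eq:reg}, the $L_s$ may be
replaced by the explicit constants of \cite[Cor.~3]{JP}.

We now return to the chain \eqref{eq:chain}, for which $c=0$ and
$\tJ_T=g_\lambda$. Let $\sigma_i$ be the Euclidean norm of row $i$ of $A$,
and let $\bar a=\max_{i,t}|a_{i,t}|$. The next proof uses only the definition
\eqref{eq:finite} of the scheme.

\begin{thm}\label{thm:gauss}
Let $\lambda>1$, $r=\sqrt{2\log\lambda}$ and $H_t=[-tr,tr]^m$. For any
$\beta$-partitions of these sets,
\begin{multline}\label{eq:gauss}
|\mathbb P(A\xi\le b)-\hJ_0(0)|\le
\frac{\lambda^{-1}+2T\beta}{\sqrt{2\pi}}\sum_{i=1}^m\frac1{\sigma_i}\\
+\frac{T\bar a}{\sqrt{\pi\log\lambda}}\,\lambda^{-1/\bar a^2}.
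\end{multline}
\end{thm}

\begin{proof}
Put $\hat x_0=0$ and $\hat x_t=p_t(\hat x_{t-1}+A_{\cdot,t}\xi_t)$, and kill
this chain if the argument of $p_t$ lies outside $H_t$. Let
$Y=g_\lambda(\hat x_T)$ if the chain survives, and $Y=0$ otherwise. By
\eqref{eq:finite}, $\hJ_0(0)=\mathbb EY$. Suppose that, for all $t$ and $i$,
\begin{equation}\label{eq:good}
\bar a|\xi_t|\le r,\qquad
(A\xi)_i-b_i\notin[-\lambda^{-1}-T\beta,\,T\beta].
\end{equation}
By the first condition the chain survives. It is rounded $T$ times, so
$\norm{\hat x_T-A\xi}\le T\beta$. By the second condition there are two
cases. Either some $(A\xi)_i>b_i+T\beta$, and then $Y=0$, or every
$(A\xi)_i<b_i-\lambda^{-1}-T\beta$, and then $Y=1$. In both cases
$Y=\one_{\{A\xi\le b\}}$.

As $0\le Y\le1$, the error is at most the probability that \eqref{eq:good}
fails. The density of $(A\xi)_i$ is at most $1/(\sqrt{2\pi}\sigma_i)$, and
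for $s=r/\bar a$,
\[
\mathbb P(|\xi_t|>s)\le
2\int_s^\infty\frac ys\,\frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy
=\frac{\bar a\,\lambda^{-1/\bar a^2}}{\sqrt{\pi\log\lambda}}.
\]
A union bound gives \eqref{eq:gauss}.
\end{proof}

This contains \cite[Cor.~4]{JP}, which is the following statement.

\begin{cor}\label{cor:JP}
If also $\underline a=\min_i|a_{i,T}|>0$, the error in
Theorem~\ref{thm:gauss} is at most
\begin{equation}\label{eq:old}
\frac{2m}{\underline a\lambda}
+\frac{\sqrt2\,mT\bar a}{\sqrt{\log\lambda}}\,\lambda^{-1/\bar a^2}
+2m\lambda\beta(T+1).
\end{equation}
\end{cor}

\begin{proof}
If $\underline a\lambda\le2$, then \eqref{eq:old} is at least $1$ and there
is nothing to prove. Otherwise $1/\sigma_i\le1/\underline a<\lambda/2$, so
the first term of \eqref{eq:gauss} is at most
$m/(\underline a\lambda)+mT\lambda\beta$. Its second term is at most the
middle term of \eqref{eq:old}.
\end{proof}

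\section{Numerical Comparison}\label{sec:num}

For every $\lambda$, the outer terms of \eqref{eq:old} add up to at least
$4m\sqrt{(T+1)\beta/\underline a}$. In contrast, with
$\lambda=\beta^{-\max\{1,\bar a^2\}}$ the right side of \eqref{eq:gauss} is
of order $\beta$ as $\beta\to0$. As an illustration, take the matrix
\[
A=\begin{bmatrix}0.5&0.7&1&0.9\\0.2&0.7&0.5&1\end{bmatrix}
\]
from \cite{JP}, for which $\sigma_1^2=2.55$, $\sigma_2^2=1.78$, $\bar a=1$
and $\underline a=0.9$. Let $\beta=10^{-3}$. Then \eqref{eq:old} exceeds
$0.59$ for every $\lambda>1$, whereas \eqref{eq:gauss} with $\lambda=10^3$
guarantees an error below $0.006$.

\section{Conclusion}\label{sec:con}

The Jones--Peet bound follows from three applications of one comparison
between infima. It holds whenever the tails are small at the grid points,
with a smoothing threshold that depends only on $\theta$. Semicontinuity is
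needed only to make the tails uniformly small. For Gaussian probabilities of
polytopes, a direct coupling shows that the same algorithm has first order
accuracy in the mesh size, with no condition on the last column of $A$.

\section{Appendix}

We record how the printed statement of \cite[Thm.~2]{JP} relates to
Theorem~\ref{thm:main}. Nothing here is used in the proofs above.

\emph{The coefficient of $\eta$.} It is printed as
$L_q(\sum_{s>t}L_s+(T-t)L_c)$. Summing the recursion in \cite[Thm.~1]{JP}, as
the proof there prescribes, gives $L_q\sum_{s>t}L_s+(T-t)L_c$, which is the
coefficient in \eqref{eq:main}. To see that the correction is necessary, take
$m=T=1$, $X_t=\R$, $\psi\equiv[0,1]$, $c(x,a)=a$, $h_1=f_1=f_2=0$, $b=-1$,
$w\equiv1$ and $Q_0(\cdot|x,a)=\delta_0$. Every $L_q>0$ is admissible. With
$\Theta_0(z)=\{1/2\}$ and $\eta=1/2$, the error is $1/2$ at each point of
$H_0$, while the printed bound tends to $0$ with $L_q$ and $\beta$.

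\emph{The boundary of the orthant.} In \cite{JP}, Property~\ref{p:cost} is
written with the closed orthant and the region of smoothing with the open
one. The proof there uses that $J_T=\tJ_T$ off this region, so we have taken
the same orthant in both places. The literal mixed reading is also covered.
If $f_1=f_2$ on the boundary, then $h$ does not depend on the choice and
Theorem~\ref{thm:main} applies. If $f_1(y)\ne f_2(y)$ at a boundary point
$y$, then comparing $y$ with $y-\lambda^{-1}(1,\dots,1)$ shows that
$L_{\tilde h_\lambda}\to\infty$. On a family given by Lemma~\ref{lem:H} the
error stays bounded: $\hJ_t$ is bounded uniformly in $\lambda$ by
\eqref{eq:finite}, and $J_t$ is within $\norm{f_1-f_2}_\infty$ of a Lipschitz
function by Lemma~\ref{lem:key}. The printed bound contains the term
$\beta L_{\tilde h_\lambda}$ and lets $\Lambda$ depend on $\beta$, so it
holds in this case too.

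\emph{The case $h_2\equiv0$.} One may insist on non-zero $f_1,f_2$ here. The
$J_t$ do not depend on this choice, so they are still continuous and
integrable. The proof of \eqref{eq:main} is then unchanged if
$\norm{\tJ_T}_w<\infty$, and otherwise its right side is infinite.

\end{document}
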